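\documentclass[12pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amsthm,amssymb}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\numberwithin{equation}{section}
\newcommand{\var}{\operatorname{var}}
\newcommand{\cov}{\operatorname{cov}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\MSE}{\operatorname{MSE}}
\newcommand{\mB}{\mathcal B}
\newcommand{\mS}{\mathcal S}
\newcommand{\mE}{\mathcal E}
\newcommand{\mP}{\mathcal P}
\newcommand{\mZ}{\mathcal Z}
\newcommand{\wh}{\widehat}
\newcommand{\wt}{\widetilde}

\begin{document}

\begin{center}
{\bf\Large Little Bootstraps Can Beat the Full Bootstrap:\\[4pt]
Hyperparameter Selection under Heavy Tails}
\end{center}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}

\begin{abstract}
The bag of little bootstraps (BLB) is usually regarded as a cheap approximation to the full bootstrap. We ask whether its subsets should stay small even when computing time is free. For the correlation coefficient of $N$ independent observations with $2q$ bounded standardized moments, $2<q\le4$, we find the worst-case mean squared error (MSE) of the BLB estimator of the asymptotic variance, up to constants, for every choice of hyperparameters. If $q<4$, a well-tuned BLB beats both the full bootstrap and the analytical formula by a power of $N$. If $q<3$, the worst-case MSEs of those two methods diverge. BLB attains the minimax rate under every time budget if $q\le3$, and under no budget if $3<q<4$. We then combine two subset sizes and select them from the data. This attains the minimax rate without knowledge of $q$, has exponential deviation bounds, and tolerates a limited number of corrupted records. The upper bounds hold for a class of bounded, self-normalized smooth functions of means.
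\end{abstract}

\section{INTRODUCTION}

Standard errors for massive datasets are often computed by subsampling, because the traditional bootstrap (TB) must process all $N$ records many times. The bag of little bootstraps (BLB; Kleiner et al., 2014) draws $R$ subsets of size $n$ and reweights each subset $B$ times. The subsampled double bootstrap (SDB; Sengupta et al., 2016) is the case $B=1$. Neither method needs an analytical formula (AF) for the standard error, but the hyperparameters $(n,R,B)$ have to be chosen.

Ma and Wang (2020) turned this choice into an optimization problem. For the sample mean, with variance $\sigma^2$ and fourth central moment $\sigma_4$, they found that the BLB estimator of $N\,\mathrm{SE}^2$ has leading mean squared error (MSE)
\begin{equation}
\frac{2\sigma^4}{RB}+(\sigma_4-\sigma^4)\Big(\frac1{nR}+\frac1N\Big)+\frac{\sigma^4}{n^2}.
\label{old}
\end{equation}
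They minimized it under a time budget. They carried the conclusions over to smooth functions of means through an approximation in probability, and tested them on the correlation coefficient. Ma et al.\ (2024) added multivariate formulas and optimal subset sizes. Expression \eqref{old} decreases in every hyperparameter, and the MSE of the AF estimator is its floor. In this theory, time is the only reason to keep $n$ small.

For the correlation coefficient, a formula like \eqref{old} needs eight moments of the data, whereas the asymptotic standard error needs only four. This suggests a question. Between four and eight moments, which subset size is best, and is it $n=N$ when time is free?

We show that the best size is a fractional power of $N$. A correlation is self-normalized, and as a result a subset of size $n$ can only report a variance of order at most $n$, whatever records it contains. The subset size therefore acts as a truncation level. With $2q$ moments, $2<q\le4$, the worst-case MSE of the unmodified BLB has exact order
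\begin{equation}
r_q(n,R,B)=\frac1{RB}+n^{4-q}\Big(\frac1{nR}+\frac1N\Big)+\frac1{n^2}+\frac1{n^{2q-4}}.
\label{new}
\end{equation}
At $q=4$ this has the form of \eqref{old}. For $q<4$ the term $n^{4-q}/N$ grows with $n$, and no amount of computing removes it. For example, under a bivariate $t$ distribution with five degrees of freedom, the MSEs of AF and TB are at least of order $N^{1/2}$. SDB achieves $N^{-2/5+o(1)}$ at a cost linear in $N$. We also determine when BLB is rate optimal among all methods, and give a data-driven version that is rate optimal for every $q\in(2,4]$.

Several earlier ideas are related. Heavy tails can spoil bootstrap variances (Ghosh et al., 1984), and explicit truncation is one remedy (Shao, 1992). Small resamples repair the bootstrap in nonregular problems (Bickel et al., 1997) and improve variance estimation for quantiles (Cheung and Lee, 2005). Our statistics, in contrast, are smooth and asymptotically normal. Basiri et al.\ (2016) make BLB robust by applying it to a robust estimator, whereas we keep the statistic unchanged. The closest idea is due to Minsker and Ndaoud (2021), who build a robust mean estimator from self-normalized sums over blocks.

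Our minimax rate is the known one for estimating a mean with $q/2$ moments, and our minimax lower bound adapts the two-point argument of Devroye et al.\ (2016). To our knowledge, the new contributions are the risk formula \eqref{new}, the resulting comparison of BLB with AF, TB and the minimax rate, and the analysis of the selection rule.

Section 2 describes the statistics and the methods. Section 3 states the results, and Section 4 illustrates them. Section 5 discusses their limits. The proofs are in the Appendix.

\section{BOOTSTRAP METHODS}

\subsection{Self-Normalized Statistics}

Let $\mS=(Z_1,\dots,Z_N)$ be independent and identically distributed records in a set $\mZ\subset\mathbb R^d$, with mean $\mu$ and covariance $\Sigma$. We estimate $\theta=g(\mu)$ by $\wh\theta=g(\overline Z)$. Its asymptotic squared standard error is $V/N$, where $V=\dot g(\mu)^\top\Sigma\dot g(\mu)$. For an estimator $\wh V$, write $\MSE(\wh V)=E(\wh V-V)^2$. We use three conditions.

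\begin{itemize}
\item[(C1)] $E\|Z_1-\mu\|^q\le M$, where $2<q\le4$.
\item[(C2)] On the ball of radius $\delta$ about $\mu$, the function $g$ has continuous derivatives up to order five, bounded by $M$.
\item[(C3)] $|g|\le1$ on the convex hull of $\mZ$. Moreover, there is $L\ge1$ with the following property. For any $n$ and $z_1,\dots,z_n\in\mZ$, there is a probability vector $\lambda$ such that, for all probability vectors $w$,
\[
\Big|g\Big(\sum_{i}w_iz_i\Big)-g(\overline z)\Big|\le L\sum_{i}\lambda_i|nw_i-1|.
\]
\end{itemize}

Condition (C3) is what we mean by self-normalization. It says that small relative changes in the weights have a small effect, even if some records are extreme. The sample mean of unbounded data does not satisfy it.

Our main example is the correlation $\rho$ of a pair $(X,Y)$. Here $Z=(X,Y,X^2,Y^2,XY)$, and we set $g=0$ when a variance vanishes. With $\wt X,\wt Y$ the standardized variables,
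\begin{equation}
V=E\big\{\wt X\wt Y-\rho(\wt X^2+\wt Y^2)/2\big\}^2.
\label{Vcor}
\end{equation}
A second example is the ratio $EY/EX$ with $0\le Y\le X$ and $EX>0$, such as clicks per page view. Here $Z=(X,Y)$, and we set $0/0=0$. Lemma 1 verifies (C3) for both examples.

Fix $M_0\ge2$. Let $\mP_q$ be the class of laws of $(X,Y)$ with positive finite variances and with $E|\wt X|^{2q}\le M_0$ and $E|\wt Y|^{2q}\le M_0$. For the correlation, all the methods below are invariant to location and scale. We may therefore standardize, and then (C1)--(C3) hold uniformly over $\mP_q$.

Unless stated otherwise, the constants in $\lesssim$, $\asymp$ and $O(\cdot)$ depend only on $(d,q,M,\delta,L)$, or on $(q,M_0)$ for the correlation.

\subsection{Traditional and Subsampling Bootstraps}

Let $\mB=(z_1,\dots,z_n)$ be a subset with mean $S$ and covariance $\wh\Sigma$, where $n\le N$. Draw frequencies $(f_1,\dots,f_n)$ from the multinomial distribution with $N$ trials and equal probabilities. Put $W=N^{-1}\sum_if_iz_i$, and define
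\[
T=N\{g(W)-g(S)\}^2,\qquad K(\mB)=E(T\mid\mB),\qquad G(\mB)=\dot g(S)^\top\wh\Sigma\dot g(S).
\]
We set $G=0$ where $g$ is not differentiable.

The AF estimator is $\wh V_{\rm AF}=G(\mS)$. The TB estimator $\wh V_{\rm TB}$ averages $B$ independent replicates of $T$ with $\mB=\mS$. For BLB, draw $R$ independent subsets, each consisting of $n$ draws with replacement from $\mS$. Compute $B$ replicates from each, and set
\[
\wh V_{\rm BLB}=\frac1{RB}\sum_{r=1}^R\sum_{b=1}^BT^{(r,b)}.
\]
These are the estimators in subsection 3.3 of Ma and Wang (2020), multiplied by $N$. In particular, no trimming or median is used.

\section{THEORETICAL PROPERTIES}

\subsection{The Mean Squared Error}

We begin with the two methods that use the whole sample at once.

\begin{theorem}
Consider the correlation coefficient. Let $\wh V$ be the AF estimator, or the TB estimator with any $B$. For $2<q\le4$ and all large $N$,
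\[
\sup_{\mP_q}\MSE(\wh V)\gtrsim N^{3-q}.
\]
Under a fixed nonsingular bivariate $t$ distribution with $\nu\in(4,8)$ degrees of freedom, there is $c>0$ such that $\MSE(\wh V)\ge cN^{3-\nu/2}$ for all large $N$.
\end{theorem}

Thus, with fewer than six moments, the worst-case MSEs of both methods diverge. The cause is a single pair $(X,Y)$ of size $\sqrt N$, which pushes the estimate to order $N$. We next turn to BLB, which includes SDB.

\begin{theorem}
Let $1\le n\le N$ and $R,B\ge1$, and let $r_q$ be given by \eqref{new}. Under (C1)--(C3),
\[
\MSE(\wh V_{\rm BLB})\lesssim r_q(n,R,B).
\]
For the correlation coefficient, $\sup_{\mP_q}\MSE(\wh V_{\rm BLB})\asymp r_q(n,R,B)$.
\end{theorem}

Compared with \eqref{old}, the fourth moment is replaced by $n^{4-q}$, the order of a fourth moment truncated at $n$. The new term $n^{4-2q}$ is the squared bias of that truncation.

\subsection{Hyperparameter Selection for the BLB Method}

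We adopt the time constraint $\beta_1nBR+\beta_2nR\le C_{\max}$ of Ma and Wang (2020). Here $\beta_1$ is the cost of processing a record and $\beta_2$ is the cost of reading it. Write $Q=C_{\max}/(\beta_1+\beta_2)$. Let $\mathcal R^*$ be the infimum of $\sup_{\mP_q}\MSE(\wh V_{\rm BLB})$ over all feasible $(n,R,B)$ with $n\le N$. In this subsection, constants may also depend on $\beta_2/\beta_1$.

\begin{theorem}
Consider the correlation coefficient, and let $m=\min(Q,N)$ be sufficiently large.
\begin{itemize}
\item[(a)] If $2<q\le3$, then $\mathcal R^*\asymp m^{-2+4/q}$. This order is attained with $n\asymp m^{1/q}$.
\item[(b)] If $3\le q\le4$, then $\mathcal R^*\asymp Q^{-2/3}+N^{-2/(6-q)}$. This order is attained with $n\asymp\min\{Q^{1/3},N^{1/(6-q)}\}$.
\item[(c)] If $2<q\le4$, every estimator that reads at most $C_{\max}/\beta_2$ of the $N$ records, possibly adaptively, has $\sup_{\mP_q}\MSE\gtrsim m^{-2+4/q}$.
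\end{itemize}
In (a) and (b) one can take $B=1$ and $R=\lfloor Q/n\rfloor$.
\end{theorem}

For $q\le3$, parts (a) and (c) match. A properly tuned SDB is then rate optimal among all methods with the same budget, including methods that know the analytical formula. The light-tail rule $n\asymp Q^{1/3}$ for SDB (Ma et al., 2024) gives subsets that are too small when $q<3$ and $Q\le N$.

For $3<q<4$, we have
\[
q-3<\frac2{6-q}<2-\frac4q\qquad\text{and}\qquad\frac23<2-\frac4q.
\]
With enough time, BLB still beats AF and TB by a power of $N$. However, no choice of hyperparameters reaches the bound in (c). The obstacle is the bias of order $1/n$.

\subsection{Data-Driven Selection of the Subset Size}

We now remove that bias by extrapolation (cf.\ Bickel and Yahav, 1988), and choose $n$ by the method of Lepski (1990). Fix a confidence parameter $t$. In this subsection put $m=N/t$, and take any $B\ge m^{1/4}$.

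For $n$ a power of two, let $\wh V_n$ be the BLB average over the first $\lfloor N/n\rfloor$ disjoint consecutive subsets of size $n$. For $n$ in the grid $\mathcal N=\{2^j:j\ge0,\ 2^j\le\sqrt m\}$, define
\[
\wt V_n=2\wh V_{2n}-\wh V_n,\qquad J_n=\big[\wt V_n-n^2/m,\ \wt V_n+n^2/m\big].
\]
Let $\wh n$ be the smallest $n\in\mathcal N$ such that the intervals $J_{n'}$, for $n'\in\mathcal N$ and $n'\ge n$, have a common point. We report $\wt V=\wt V_{\wh n}$.

The rule uses neither $q$, nor a moment bound, nor a derivative of $g$. With $B=\lceil m^{1/4}\rceil$, its computational cost is $O(N^{5/4}\log N)$. Because the subsets are nested, it reads the data once and holds at most $2\sqrt m$ records at a time.

\begin{theorem}
Assume (C1)--(C3). There are $t_0,\gamma>0$ depending only on $L$, and $C,m_0$ depending only on $(d,q,M,\delta,L)$, such that for $t_0\le t\le N/m_0$,
\[
P\big\{|\wt V-V|>C(t/N)^{1-2/q}\big\}\le e^{-t}
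\qquad\text{and}\qquad
\MSE(\wt V)\le C(t/N)^{2-4/q}.
\]
Both bounds still hold if up to $\gamma t$ records are replaced by arbitrary points of $\mZ$. The replacements may depend on the data, but not on the resampling frequencies.
\end{theorem}

For the correlation, take any fixed $t\ge t_0$. By Theorem 3(c), the same estimator then attains the minimax rate $N^{-2+4/q}$ on every class $\mP_q$, with no logarithmic loss. The order $(t/N)^{1-2/q}$ of the deviation bound is also optimal on $\mP_q$; see Appendix A.5.

\section{AN ILLUSTRATION}

The following table evaluates Theorems 1--4 for the correlation with unlimited time. Apart from the column for $n$, the entries are worst-case orders of the MSE. The choice $n=N^{0.7}$ is the default suggested by Kleiner et al.\ (2014).

\begin{center}
\begin{tabular}{c|ccccc}
\hline
Moments & AF, TB & BLB with & Best & Best & $\wt V$ and\\
$2q$ & (at least) & $n=N^{0.7}$ & BLB & $n$ & minimax\\
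\hline
5 & $N^{1/2}$ & $N^{0.05}$ & $N^{-2/5}$ & $N^{2/5}$ & $N^{-2/5}$\\
6 & $1$ & $N^{-0.3}$ & $N^{-2/3}$ & $N^{1/3}$ & $N^{-2/3}$\\
7 & $N^{-1/2}$ & $N^{-0.65}$ & $N^{-4/5}$ & $N^{2/5}$ & $N^{-6/7}$\\
8 & $N^{-1}$ & $N^{-1}$ & $N^{-1}$ & $\gtrsim N^{1/2}$ & $N^{-1}$\\
\hline
\end{tabular}
\end{center}

The separation also occurs at a fixed distribution. The bivariate $t$ law with five degrees of freedom satisfies (C1) for every $q\in(2,5/2)$. Take $n=\lfloor N^{2/5}\rfloor$, $R=\lfloor N/n\rfloor$ and $B=1$. Theorem 2 bounds the MSE by $N^{-2/5+o(1)}$, while Theorem 1 gives at least $cN^{1/2}$ for AF and TB.

\section{CONCLUDING REMARKS}

For self-normalized statistics, the subset size controls sensitivity to extreme records as well as running time. For the correlation with between four and eight moments, the full bootstrap is therefore the wrong benchmark in MSE. This conclusion does not depend on using the asymptotic variance as the target. Indeed, $N\var(\wh\theta)=V+O(N^{-1+2/q})$ by Appendix A.6, so the upper bounds also hold for the exact variance.

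The results have limits. The lower bounds are proved only for the correlation. Theorem 1 is driven by rare samples: AF remains consistent in probability, and we make no claim about the coverage of confidence intervals. Finally, our results concern rates. The constants in Theorem 4 are conservative, and we have not calibrated the rule by simulation.

\appendix
\section{APPENDIX: PROOFS}

\subsection{Four Lemmas}

\begin{lemma}
The correlation and the ratio satisfy (C3) with an absolute constant $L$.
\end{lemma}

\begin{proof}
Consider the correlation. If all $x_i$ are equal, or all $y_i$ are equal, then $g=0$ for every $w$. Otherwise standardize, so that $\overline z=(0,0,1,1,r)$ with $|r|\le1$. Put $\lambda_i=(1+x_i^2+y_i^2)/(3n)$ and $u=\sum_i\lambda_i|nw_i-1|$. Since $\|z_i\|\le1+x_i^2+y_i^2$, we have $\|\sum_iw_iz_i-\overline z\|\le3u$. Within distance $1/4$ of $\overline z$, the function $g$ is Lipschitz with an absolute constant. If $3u>1/4$, the change in $g$ is at most $2\le24u$.

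For the ratio, the case $\overline x=0$ is trivial. Otherwise rescale to $\overline x=1$, take $\lambda_i=x_i/n$, and argue in the same way.
\end{proof}

\begin{lemma}
Assume (C3), and put $D=12L^2$. For every subset $\mB$ of size $n\le N$,
\[
K(\mB)\le8L^2n,\qquad E(T^2\mid\mB)\le64L^4n^2,\qquad E\big(e^{T/(Dn)}\mid\mB\big)\le2.
\]
\end{lemma}

\begin{proof}
Let $u=\sum_i\lambda_i|nf_i/N-1|$ and $k=N/n$. Each $f_i$ is binomial with mean $k$. By convexity, for $s\ge0$,
\[
Ee^{su}\le Ee^{s|f_1/k-1|}\le2\exp\{k(e^{s/k}-1-s/k)\}.
\]
Chernoff's bound gives $P(u>x)\le2\exp\{-kx^2/(2+2x/3)\}$, which is at most $2e^{-kx^2/4}$ for $x\le2$. By (C3), $T\le\min(4N,NL^2u^2)$. Hence $P(T>y\mid\mB)\le2e^{-y/(4L^2n)}$ for all $y\ge0$. Integrating this tail gives the three bounds.
\end{proof}

\begin{lemma}
Assume (C1)--(C3). Let $\mB$ consist of $n\le N$ prespecified distinct records, or of $n\le N$ draws with replacement. There is $b_0=O(1)$, not depending on $n$ or $N$, such that
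\[
ET=V+\frac{b_0}n+O\Big(n^{2-q}+\frac1N\Big),\qquad E(K-V)^2\lesssim n^{3-q},\qquad ET^2\lesssim1+n^{3-q}.
\]
\end{lemma}

\begin{proof}
{\it Step 1: truncation.} Let $np_j$ be the number of times record $j$ occurs in $\mB$, and put $\omega_k=\sum_jp_j^k$. Then $\omega_k=n^{-k}\sum_{i\le n}m_i^{k-1}$, where $m_i$ is the multiplicity of the $i$th draw. The variable $m_i-1$ is zero or $\mathrm{Bin}(n-1,1/N)$, so its moments are bounded. By Jensen's inequality, $E\omega_k^l\lesssim n^{l(1-k)}$ for fixed $k,l\ge1$. Also $E\omega_2=1/n+O(1/N)$.

Put $\xi_j=(Z_j-\mu)I(\|Z_j-\mu\|\le n)$, and define
\[
A=\sum_jp_j\xi_j,\qquad\Delta=\sum_jp_j\xi_j\xi_j^\top-\Sigma.
\]
By (C1), $\|EA\|\lesssim n^{1-q}$, $\|E\Delta\|\lesssim n^{2-q}$ and $E\|\xi_1\|^k\lesssim1+n^{k-q}$.

Rosenthal's (1970) inequality states that $E|\sum u_j|^k\le C_k\{(\sum Eu_j^2)^{k/2}+\sum E|u_j|^k\}$ for independent centered $u_j$ and $k\ge2$. Applied coordinatewise, conditionally on the $p_j$, it gives for $k=2,4,6$
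\begin{equation}
E\|A\|^k\lesssim n^{-k/2}+n^{1-q},\qquad E\|\Delta\|^k\lesssim n^{k+1-q}.
\label{mom}
\end{equation}
Let $\mE$ be the event that no record of $\mB$ is truncated and $\|A\|\le\delta/2$. A union bound and the case $k=6$ give $P(\mE^c)\lesssim n^{1-q}$.

\smallskip
{\it Step 2: a smooth proxy.} Choose a matrix function $h$, supported in the ball of radius $\delta$ and with four bounded continuous derivatives, such that $h(x)=\dot g(\mu+x)\dot g(\mu+x)^\top$ for $\|x\|\le\delta/2$. Put
\[
F(x)=\tr\{h(x)(\Sigma-xx^\top)\},\qquad\Phi=F(A)+\tr\{h(A)\Delta\}.
\]
On $\mE$ we have $\Phi=G(\mB)$. Always $|\Phi|\lesssim1+\|\Delta\|$ and $|\Phi-V|\lesssim\|A\|+\|\Delta\|$. Thus $E(\Phi-V)^2\lesssim n^{3-q}$.

Expand $F$ to order three and $h$ to order two at zero. By \eqref{mom}, the remainder has expectation at most a constant times
\[
E\|A\|^4+(E\|A\|^6\,E\|\Delta\|^2)^{1/2}\lesssim n^{2-q}.
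\]
The constant term is $V$. Every other term is a bounded multiple of a product of at most three coordinates of $(A,\Delta)$, at most one of them from $\Delta$. Centering these coordinates changes the expectation by $O(n^{2-q})$, because their means are $O(n^{2-q})$ and the covariances involved are $O(1)$.

After centering, the linear terms have mean zero. The cubic terms have mean $O\{E\omega_3(1+E\|\xi_1\|^4)\}=O(n^{2-q})$. The quadratic terms have mean $b_nE\omega_2$, where $b_n$ is a fixed linear combination of the entries of $\cov(\xi_1,\xi_1)$ and $\cov(\xi_1,\xi_1\xi_1^\top)$. For $q\ge3$, let $b_0$ be the same combination without truncation. For $q<3$, let $b_0=0$. In both cases $b_n=b_0+O(n^{3-q})$. Therefore
\[
E\Phi=V+b_0/n+O(n^{2-q}+1/N).
\]

{\it Step 3: resampling on $\mE$.} Given $\mB$, the vector $e=W-S$ is an average of $N$ independent centered vectors. On $\mE$, we have $|g(W)-g(S)|\lesssim\|e\|$ and
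\[
\{g(W)-g(S)\}^2=\{\dot g(S)^\top e\}^2+\{\dot g(S)^\top e\}\{e^\top\ddot g(S)e\}+O(\|e\|^4).
\]
This follows from (C2) if $\|e\|<\delta/2$, and from $|g|\le1$ otherwise.

Let $\wh\sigma_k=n^{-1}\sum_i\|z_i-S\|^k$. The cubic term has conditional mean $O(\wh\sigma_3/N^2)$, and $E(\|e\|^4\mid\mB)\lesssim\wh\sigma_2^2/N^2+\wh\sigma_4/N^3$. On $\mE$ we have $\wh\sigma_4\le2n\wh\sigma_3$. Writing $H=\wh\sigma_2^2+\wh\sigma_3$, we obtain on $\mE$
\[
|K-\Phi|\lesssim H/N,\qquad E(T^2\mid\mB)\lesssim H.
\]
Also $H\lesssim1+\|\Delta\|^2+\sum_jp_j\|\xi_j\|^3$ on $\mE$. Step 1 then gives $E(H;\mE)\lesssim1+n^{3-q}$ and $E(H^2;\mE)\lesssim n^{5-q}$. Since $n\le N$,
\[
E(|K-\Phi|;\mE)\lesssim n^{2-q}+1/N,\qquad E\{(K-\Phi)^2;\mE\}\lesssim n^{3-q}.
\]

{\it Step 4: the complement.} By Lemma 2, $|K-\Phi|\lesssim n+\|\Delta\|$. Hence, for $k=1,2$,
\[
E(|K-\Phi|^k;\mE^c)\lesssim n^kP(\mE^c)+n^{k-2}E\|\Delta\|^2\lesssim n^{k+1-q}.
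\]
Likewise $E(T^2;\mE^c)\lesssim n^2P(\mE^c)\lesssim n^{3-q}$. Since $ET=EK$, Steps 2--4 prove the lemma.
\end{proof}

\begin{lemma}
Consider the correlation. Fix $\rho\in(-1,1)$ and $\Lambda>0$, and put $\mu_\rho=(0,0,1,1,\rho)$. There are $\eta\in(0,1/2)$ and $c,n_0>0$ with the following property. Let $n_0\le n\le N$, and suppose that
\begin{itemize}
\item[(i)] one pair in $\mB$ satisfies $\|(x,y)/\sqrt n-(1,1)\|\le\eta$;
\item[(ii)] over the other $n-1$ records, the mean of $z_i$ is within $\eta$ of $\mu_\rho$, and the mean of $\|z_i\|^2$ is at most $\Lambda$.
\end{itemize}
Then $K(\mB)\ge cn$ and $G(\mB)\ge cn$.
\end{lemma}

\begin{proof}
Let the record in (i) be $z_1$. Write $S=S_0+v$ with $v=z_1/n$. For small $\eta$ and large $n_0$, the vectors $S_0$ and $v$ are as close as we wish to $\mu_\rho$ and $v_0=(0,0,1,1,1)$. The function $g(\mu_\rho+\tau v_0)=(\rho+\tau)/(1+\tau)$ has a positive derivative in $\tau$. By continuity, $\dot g^\top v\ge c_1>0$ on the segment $\{S_0+\tau v:0\le\tau\le17\}$, and $\dot g$ is bounded on a fixed neighborhood of it. In particular,
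\[
G(\mB)\ge n^{-1}\{\dot g(S)^\top(nv-S)\}^2\ge cn.
\]

Now let $\tau=nf_1/N$ and $\zeta=(N/n)^{1/2}(\tau-1)$. Then $W=S_0+\tau v+e$, where $e=\sum_{i>1}(f_i/N-1/n)z_i$ and $E\|e\|^2\le\Lambda/N$. The binomial moments give $1/2\le E\zeta^2\le1$ and $E\zeta^4\le4$. By the Paley--Zygmund inequality, $P(|\zeta|\ge1/2)\ge1/64$. By Chebyshev's inequality, the event
\[
1/2\le|\zeta|\le16,\qquad\|e\|\le16(\Lambda/N)^{1/2}
\]
then has probability at least $1/128$. On this event $\tau\in[0,17]$, so
\[
|g(W)-g(S)|\ge\tfrac12c_1(n/N)^{1/2}-O(N^{-1/2}).
\]
Hence $T\gtrsim n$ on this event when $n_0$ is large, and the bound for $K$ follows.
\end{proof}

\subsection{Proof of Theorem 1}

We first define the laws used in all the worst-case lower bounds. Under $P_\infty$, the variables $X$ and $Y$ are independent uniform signs. For $a\ge1$, the law $P_a$ is obtained by replacing this pair, independently with probability $\varepsilon=a^{-q}$, by $\pm(\sqrt a,\sqrt a)$ with a uniform sign. We call a replaced record \emph{large}. This construction also couples samples from $P_a$ and $P_\infty$.

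Under $P_a$, both variances equal $\sigma^2=1-\varepsilon+\varepsilon a\ge1$, and $E|X|^{2q}=E|Y|^{2q}\le2$. So $P_a\in\mP_q$. Moreover $\rho=\varepsilon a/\sigma^2$, and \eqref{Vcor} gives
\[
V(P_a)=\frac{(1-\varepsilon)(1+\rho^2)+\varepsilon a^2(1-\rho)^2}{\sigma^4}=1+a^{2-q}+O(a^{1-q}).
\]
Since $V(P_\infty)=1$, there is $a_0\ge1$ such that
\begin{equation}
V(P_a)-V(P_\infty)\ge a^{2-q}/2\qquad(a\ge a_0).
\label{gap}
\end{equation}

Now apply Lemma 4 with $n=N$ and $\mB=\mS$. Let $\pi_N$ be the probability that a given record satisfies (i). Suppose that (ii) holds for the others with probability at least $1/2$. The $N$ events indexed by the position of the exceptional record are disjoint for large $N$, because (i) forces $\|z\|^2\gtrsim N^2$. With probability at least $N\pi_N/2$, both $\wh V_{\rm AF}$ and $E(\wh V_{\rm TB}\mid\mS)$ are thus at least $cN$. As $V$ is bounded, Jensen's inequality gives $\MSE\gtrsim N^3\pi_N$ for both estimators.

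Under $P_a$ with $a=N$, we have $\pi_N\ge N^{-q}/2$. Condition (ii) holds with probability tending to one, for $\rho=0$ and $\Lambda=5$.

Under the standardized $t$ law, the density at distance $x$ from the origin is of order $x^{-\nu-2}$ for large $x$. So $\pi_N\gtrsim N^{-\nu/2}$. Condition (ii) follows from the law of large numbers, with $\Lambda=E\|Z_1\|^2+1$. \qed

\subsection{Proof of Theorem 2}

{\it Upper bound.} By Lemma 3, the squared bias is $O(n^{-2}+n^{4-2q})$. The variance is
\begin{equation}
\var(\wh V_{\rm BLB})=\frac{E(T-K)^2}{RB}+\frac{E\var(K\mid\mS)}R+\var\{E(K\mid\mS)\}.
\label{dec}
\end{equation}
By Lemma 3, the first two terms sum to $O\{1/(RB)+n^{3-q}/R\}$.

For the third term, let $\pi$ be the partition of the $n$ draws according to equal indices. If $\pi$ has $k$ classes, then $U_\pi=E(K\mid\mS,\pi)$ is a U-statistic of degree $k\le n$. The variance of a U-statistic of degree $k$ is at most $k/N$ times that of its kernel (Hoeffding, 1948). By convexity of the variance,
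\[
\var\{E(K\mid\mS)\}\le\sum_\pi P(\pi)\var(U_\pi)\le\frac nNE\var(K\mid\pi)\le\frac nN\var(K)\lesssim\frac{n^{4-q}}N.
\]

{\it Lower bound.} It suffices to bound the supremum below by each term of \eqref{new} separately.

\smallskip
(1) {\it The term $n^{4-2q}$.} Take $a=n\max(a_0,6L)$. The coupled subsets under $P_a$ and $P_\infty$ differ with probability at most $na^{-q}$. By Lemma 2, the two expectations of $\wh V_{\rm BLB}$ differ by at most $8L^2n^2a^{-q}\le a^{2-q}/4$. By \eqref{gap}, one of the two biases is at least $a^{2-q}/8$ in absolute value.

This argument holds for every $n$. For bounded $n$ we have $r_q\lesssim1$, so it proves the whole lower bound in that case. From now on, $n$ exceeds a large constant.

\smallskip
(2) {\it The term $1/(RB)$.} Work under $P_\infty$, along any sequence with $N\ge n\to\infty$. Lemma 3 with $q=4$ gives $K\to1$ in probability. The records are bounded, so the conditional central limit theorem and the delta method give $T\to\chi_1^2$ in distribution. By Fatou's lemma, $\liminf E(T-K)^2\ge2$. Now use \eqref{dec}.

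\smallskip
(3) {\it The term $n^{4-q}/\min(N,nR)$.} Work under $P_a$ with $a=n$, so that $\varepsilon=n^{-q}$. Let $I_j$ indicate that record $j$ is large. Let $\Xi$ be the sum of $I_j-\varepsilon$ over the distinct indices drawn in any subset. Let $\Xi_1$ be the same sum for the first subset, and let $K_1$ be the value of $K$ on that subset. Then $E\Xi=0$ and $E\Xi^2\le\varepsilon\min(N,nR)$. Given all the drawn indices, records outside the first subset are independent of it. By symmetry,
\[
\cov(\wh V_{\rm BLB},\Xi)=E(K_1\Xi_1).
\]

Fix one draw of the first subset. Its index is not repeated in that subset with probability $(1-1/N)^{n-1}\ge1/e$. Its pair equals $(\sqrt n,\sqrt n)$ with probability $\varepsilon/2$. Given these events, with probability tending to one, the other draws contain no large record and satisfy (ii) of Lemma 4 for $\rho=0$ and $\Lambda=5$. This follows from $n\varepsilon\to0$ and Chebyshev's inequality.

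The resulting $n$ events are disjoint. So, with probability $\gtrsim n\varepsilon$, the subset contains a large record and $K_1\ge cn$. Since $K_1\ge0$ and $EK_1\lesssim1$,
\[
E(K_1\Xi_1)\ge c'n^2\varepsilon-n\varepsilon EK_1\gtrsim n^2\varepsilon.
\]
The Cauchy--Schwarz inequality gives $\var(\wh V_{\rm BLB})\gtrsim n^4\varepsilon/\min(N,nR)$.

\smallskip
(4) {\it The term $n^{-2}$.} We compute $b_0$ for $P_\infty$. Consider a law on $\{-1,1\}^2$ with $(u,v,w)=E(X,Y,XY)$ near zero. Then $\wt X^2=1+\kappa_1\wt X$ and $\wt Y^2=1+\kappa_2\wt Y$, where $\kappa_1=O(|u|)$ and $\kappa_2=O(|v|)$. Substitution in \eqref{Vcor} gives
\[
V=1-\rho^2+(\rho+\rho^3/2)\kappa_1\kappa_2-\tfrac34\rho^2(\kappa_1^2+\kappa_2^2)=1-w^2+O\{\|(u,v,w)\|^3\}.
\]
Under $P_\infty$, the pair $(A,\Delta)$ of Lemma 3 is linear in the subset values of $(u,v,w)$. The quadratic part of $\Phi$ is therefore $-w^2$, and $b_0=-\var(XY)=-1$.

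By Lemma 3 with $q=4$, the bias is $-1/n+O(n^{-2}+1/N)$. Thus $n^{-2}\lesssim\sup_{\mP_q}\MSE+N^{-2}$. The last term is absorbed, because part (3) gives $\sup_{\mP_q}\MSE\gtrsim1/N$. \qed

\subsection{Proof of Theorem 3}

Every feasible triple has $nR\le nRB\lesssim Q$. Hence
\[
r_q(n,R,B)\gtrsim\frac nQ+\frac{n^{4-q}}m+n^{-2}+n^{4-2q}.
\]
For $n\le Q$, the choice $B=1$ and $R=\lfloor Q/n\rfloor$ is feasible and attains this order. For $q\le3$, the right side has order $n^{4-q}/m+n^{4-2q}$. For $q\ge3$, it has order $n/Q+n^{4-q}/N+n^{-2}$. Minimizing over $n$ and applying Theorem 2 proves (a) and (b).

For (c), let $k=\min(N,C_{\max}/\beta_2)\asymp m$ and $a=(2k)^{1/q}$. Run the estimator on coupled samples from $P_\infty$ and $P_a$, with the same internal randomness. The replacement indicators are independent of the run under $P_\infty$. That run therefore reads a replaced index with probability at most $ka^{-q}=1/2$. So the two outputs agree with probability at least $1/2$. By \eqref{gap}, one of the two MSEs is at least $a^{4-2q}/32\asymp m^{-2+4/q}$. \qed

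\subsection{Proof of Theorem 4}

Recall that $m=N/t$ and $D=12L^2$. Set $\gamma=1/(144D)$ and $t_0=10/\gamma$.

\smallskip
{\it Step 1: one subset.} For a subset of size $n$, let $U$ be the average of its $B$ replicates divided by $Dn$. By Lemma 2 and Jensen's inequality, every subset satisfies $E(U\mid\mB)\le1$ and
\begin{equation}
E(e^{sU}\mid\mB)\le e^s\qquad(0\le s\le B).
\label{mgf}
\end{equation}
For an uncorrupted subset, Lemma 3 gives $\var(U)\lesssim n^{1-q}+1/(n^2B)$. Put $U^\circ=U-EU$. Use $e^y\le1+y+y^2e^{|y|}/2$, and split according to whether $U\le3$. For $|s|\le B/4$, this gives
\[
Ee^{sU^\circ}\le1+e^{4|s|}\var(U)+E(e^{BU/2};U>3)\le1+e^{4|s|}\{\var(U)+e^{-B/2}\}.
\]
The last inequality uses \eqref{mgf} at $s=B$.

\smallskip
{\it Step 2: one subset size.} Let $R_n=\lfloor N/n\rfloor$ and $m^{1/q}\le n\le2\sqrt m$. Since $B\ge m^{1/4}$, there is a constant $C_1\ge1$ such that, with $n_1=C_1m^{1/q}$,
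\[
R_n\{\var(U)+e^{-B/2}\}\le Ct\Big(\frac m{n^q}+\frac{m^{3/4}}{n^3}+\frac{me^{-B/2}}n\Big)\le t\Big(\frac{n_1}n\Big)^2.
\]
For $n\ge n_1$, put $s_n=\frac12\log(n/n_1)$. This is at most $B/4$ when $m_0$ is large. The uncorrupted subsets are independent, so Step 1 gives
\[
E\exp\Big(s_n\Big|\sum_rU_r^\circ\Big|\Big)\le2e^t.
\]

Compute the values $U_r'$ for the corrupted data with the same frequencies. At most $\gamma t$ subsets are altered. The difference $\Gamma=|\sum_r(U_r'-U_r)|$ is at most the larger of $\sum U_r$ and $\sum U_r'$, both taken over the altered subsets. Condition on the data and the replacements, and apply \eqref{mgf}. This gives $Ee^{s_n\Gamma}\le2e^{s_n\gamma t}$. Hence, if $\gamma s_n\ge1$ and $x\ge1$, Markov's inequality yields
\[
P\Big(\Big|\sum_rU_r^\circ\Big|+\Gamma>4\gamma xt\Big)\le4e^{-s_n\gamma xt}.
\]
Let $v_n$ be the mean of $\wh V_n$ for uncorrupted data. Since $R_n\ge N/(2n)$ and $8D\gamma=1/18$,
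\begin{equation}
P\{|\wh V_n-v_n|>xn^2/(18m)\}\le4e^{-s_n\gamma xt}.
\label{one}
\end{equation}

{\it Step 3: extrapolation.} By Lemma 3, $|2v_{2n}-v_n-V|\lesssim n^{2-q}+1/N$. Choose a power of two $n_*\asymp m^{1/q}$ so large that $\gamma s_{n_*}\ge5$ and that this bias is at most $n^2/(2m)$ for all $n\ge n_*$ in $\mathcal N$. Since $q>2$, we have $n_*\in\mathcal N$ when $m_0$ is large.

Apply \eqref{one} at $n$ and $2n$, where $n=2^jn_*\in\mathcal N$ and $j\ge0$. Using $\gamma t\ge10$, we obtain for all $x\ge1$
\begin{equation}
P(|\wt V_n-V|>xn^2/m)\le8e^{-5xt}2^{-j\gamma xt/2}\le2^{-5j-1}e^{-xt}.
\label{two}
\end{equation}

{\it Step 4: selection.} Suppose that $V\in J_{n'}$ for all grid points $n'\ge n$. Then $\wh n\le n$ and $J_{\wh n}$ meets $J_n$, so $|\wt V-V|\le3n^2/m$. Summing \eqref{two} at $x=1$ shows that this holds for $n=n_*$ with probability at least $1-e^{-t}$. Since $n_*^2/m\asymp m^{-1+2/q}$, the deviation bound follows.

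Otherwise, let $n\ge n_*$ be the largest grid point with $V\notin J_n$. If $2n\in\mathcal N$, then $|\wt V-V|\le12n^2/m$. If not, $n$ is the top of the grid, and $|\wt V-V|\le|\wt V_n-V|+2n^2/m$. In both cases $|\wt V-V|\le12|\wt V_n-V|$. Integrating \eqref{two}, we conclude that
\[
\MSE(\wt V)\le\frac{9n_*^4}{m^2}+144\sum_{n\in\mathcal N,\,n\ge n_*}E\{(\wt V_n-V)^2;V\notin J_n\}
\lesssim\frac{n_*^4}{m^2}\sum_{j\ge0}2^{4j-5j}\lesssim m^{-2+4/q}.
\]
This proves the theorem. \qed

\smallskip
{\it Optimality of the deviation bound.} Take $a=(4N/t)^{1/q}$. Coupled samples from $P_a$ and $P_\infty$ coincide with probability $\{1-t/(4N)\}^N\ge e^{-t/2}>2e^{-t}$. By \eqref{gap}, under one of the two laws, any estimator errs by at least $a^{2-q}/4\asymp(t/N)^{1-2/q}$ with probability greater than $e^{-t}$.

\subsection{The Exact Variance}

Put $e=\overline Z-\mu$ and $p=\min(q,3)$. By (C2) and $|g|\le1$,
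\[
\wh\theta-\theta=\dot g(\mu)^\top e+O(\|e\|^2),\qquad(\wh\theta-\theta)^2=\{\dot g(\mu)^\top e\}^2+O(\|e\|^p).
\]
The first relation gives $E\wh\theta-\theta=O(1/N)$. Rosenthal's inequality gives $E\|e\|^p\lesssim N^{-p/2}$. Hence $N\var(\wh\theta)=V+O(N^{1-p/2})$, and $1-p/2\le-1+2/q$ for $2<q\le4$.

\section*{REFERENCES}
{\small\setlength{\parindent}{0pt}\setlength{\parskip}{3pt}

Basiri, S., Ollila, E., and Koivunen, V. (2016). Robust, scalable, and fast bootstrap method for analyzing large scale data. {\it IEEE Trans. Signal Process.}, 64, 1007--1017.

Bickel, P. J., G\"otze, F., and van Zwet, W. R. (1997). Resampling fewer than $n$ observations: gains, losses, and remedies for losses. {\it Statist. Sinica}, 7, 1--31.

Bickel, P. J., and Yahav, J. A. (1988). Richardson extrapolation and the bootstrap. {\it J. Amer. Statist. Assoc.}, 83, 387--393.

Cheung, K. Y., and Lee, S. M. S. (2005). Variance estimation for sample quantiles using the $m$ out of $n$ bootstrap. {\it Ann. Inst. Statist. Math.}, 57, 279--290.

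Devroye, L., Lerasle, M., Lugosi, G., and Oliveira, R. I. (2016). Sub-Gaussian mean estimators. {\it Ann. Statist.}, 44, 2695--2725.

Ghosh, M., Parr, W. C., Singh, K., and Babu, G. J. (1984). A note on bootstrapping the sample median. {\it Ann. Statist.}, 12, 1130--1135.

Hoeffding, W. (1948). A class of statistics with asymptotically normal distribution. {\it Ann. Math. Statist.}, 19, 293--325.

Kleiner, A., Talwalkar, A., Sarkar, P., and Jordan, M. I. (2014). A scalable bootstrap for massive data. {\it J. R. Stat. Soc. B}, 76, 795--816.

Lepski, O. V. (1990). On a problem of adaptive estimation in Gaussian white noise. {\it Theory Probab. Appl.}, 35, 454--466.

Ma, Y., Leng, C., and Wang, H. (2024). Optimal subsampling bootstrap for massive data. {\it J. Bus. Econom. Statist.}, 42, 174--186. arXiv:2302.07533.

Ma, Y., and Wang, H. (2020). Hyperparameter selection for subsampling bootstraps. arXiv:2006.01786.

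Minsker, S., and Ndaoud, M. (2021). Robust and efficient mean estimation: an approach based on the properties of self-normalized sums. {\it Electron. J. Stat.}, 15, 6036--6070. arXiv:2006.01986.

Rosenthal, H. P. (1970). On the subspaces of $L^p$ $(p>2)$ spanned by sequences of independent random variables. {\it Israel J. Math.}, 8, 273--303.

Sengupta, S., Volgushev, S., and Shao, X. (2016). A subsampled double bootstrap for massive data. {\it J. Amer. Statist. Assoc.}, 111, 1222--1232.

Shao, J. (1992). Bootstrap variance estimators with truncation. {\it Statist. Probab. Lett.}, 15, 95--101.

}
\end{document}
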